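# When the Random-Effects Network Interpolates: Cube-Root Asymptotics for Neural Generalized Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neural generalized mixed-effects model (NGMM), a neural network sets the scale of each group's random effect. A wide network, or a linear map of the group indicator, can give every training group its own scale. We ask what maximum marginal likelihood then does to the fixed effects, and answer for Gaussian, Bernoulli and Poisson responses with $m$ groups of size $n$. Although the model is correctly specified, the usual rate $m^{-1/2}$ is lost. For Gaussian responses, the error of the intercept has order $n^{1/4}m^{-1/2}$, so larger groups give worse estimates. For skewed responses, there is an explicit bias of order $n^{-1/2}$, the square root of the classical incidental-parameter bias, and the estimator is inconsistent at every sufficiently large fixed $n$. A transition occurs at $n\asymp m^{2/3}$. Beyond it, all three families share the rate $m^{-1/3}$ and one limit, a multiple of Chernoff's distribution. Finally, we show that a least-squares refit removes these effects.

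## 1 Introduction

Grouped data are classically analyzed in one of two ways. One gives every group a free intercept. The other draws the intercepts from a common distribution and integrates them out. The NGMM of Slavutsky, Salazar and Blei (2026) extends the second approach by setting

$$
\mathbb E[y_{ij}\mid x_{ij},z_j,\gamma_j]=\eta^{-1}\bigl(f_\theta(x_{ij})+g_\psi(z_j)\gamma_j\bigr),\qquad \gamma_j\sim\mathcal N(0,I_k).
$$

Here $j\le m$ indexes groups, $i\le n$ indexes observations, and $f_\theta$ and $g_\psi$ are neural networks. The likelihood depends on $g_\psi$ only through the scales $\|g_\psi(z_j)\|$.

The statistical analysis in that paper keeps the networks fixed as $m$ grows. However, $g_\psi$ sees only $m$ inputs, so it can easily interpolate. We call it *saturated* if it can assign arbitrary scales to the training groups. A sufficiently wide network is saturated whenever the $z_j$ are distinct. So is a linear map of the group indicator, which is the specification stated for that paper's Airbnb experiments.

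*What does a saturated random-effects network do to the fixed effects?* One might expect little harm. The network chooses only variances, the random effects are still integrated out, and the likelihood stays bounded.

We show that the harm is substantial, and we determine its form. For the intercept, the error is as follows.

| Response | $n\ll m^{2/3}$ | $n\gg m^{2/3}$ |
|---|---|---|
| Gaussian | order $n^{1/4}m^{-1/2}$, normal limit | order $m^{-1/3}$, Chernoff limit |
| Poisson, or skewed Bernoulli | order $n^{-1/2}$, deterministic bias | order $m^{-1/3}$, Chernoff limit |

In contrast, averaging freely fitted group intercepts gives an error of roughly $m^{-1/2}+n^{-1}$. Thus, a free *variance* per group is worse than a free *intercept* per group. The error is passed on to predictions for new groups, which rely on the fixed effects.

Related work is reviewed in §1.1. In §2 we profile out the random-effects network. In §3 we state the limit theory and the refit, and §4 discusses their scope. Proofs are given in Appendix A.

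### 1.1 Related work

In generalized linear mixed models with a common random-effects covariance, the intercept is asymptotically normal at rate $m^{-1/2}$ (Jiang, Wand and Bhaskaran, 2022). For neural models, Hasan et al. (2026) give consistency results under a common covariance. Li (2026) obtains near-minimax rates for the marginal mean, with a between-group term of order $1/m$ in squared error. These works do not fit a scale per group.

Group-specific nuisance parameters, including variances, go back to Neyman and Scott (1948). With free intercepts, the bias has order $1/n$ (Hahn and Newey, 2004). Han, Shetty and Shkrob (2026) estimate a mean under unknown variances by fitting the *distribution* of the variances, which is nearly optimal. Wong-Toi et al. (2023) study the collapse of overparameterized variance networks in regression without groups.

Fitting one prior variance per coefficient is the basis of sparse Bayesian learning (Tipping, 2001). The Gaussian case of Lemma 1 is the one-coordinate calculation of Faul and Tipping (2002). Logarithmic location criteria appear in signal processing, as the mode-myriad (Gonzalez and Arce, 2001). Cube-root limits originate with Chernoff (1964), and our final argument follows Kim and Pollard (1990). To our knowledge, the rates, the bias and the limit laws below are new, even for linear fixed effects.

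## 2 The saturated NGMM

We consider the canonical families with log-partition function $A(\vartheta)=\vartheta^2/2$, $\log(1+e^\vartheta)$ or $e^\vartheta$. Each satisfies $|A'''|\le A''$ and $|A''''|\le A''$. The natural parameter is

$$
\vartheta_{ij}=f(x_{ij})+w_j\beta+g_\psi(z_j)\gamma_j .
$$

Here $w_j\in\mathbb R^d$ contains group-level covariates, and $w_j\beta$ is an inner product. The network $f$ is centered, so that $\mathbb Ef(x)=0$. When $w_j=1$, this simply splits a network with a free output bias into its mean $\beta$ and the remainder $f$.

The data follow this model with true values $f^*,\beta^*,g^*$. The true random intercepts are $b_j\sim\mathcal N(0,\tau_j^2)$, where $\tau_j=\|g^*(z_j)\|$.

### 2.1 Profile marginal likelihood

Write $u=\beta-\beta^*$ and $\mu_j=w_ju$, and define

$$
T_j=\sum_i y_{ij},\qquad \Lambda_{jf}(v)=\sum_i A\bigl(f(x_{ij})+w_j\beta^*+v\bigr).
$$

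Under saturation, each scale is optimized separately. Up to a constant, the negative profile log-likelihood is therefore

$$
Q(f,\beta)=-\sum_{i,j}y_{ij}f(x_{ij})+\sum_j q(T_j,\Lambda_{jf};\mu_j),
$$

$$
q(T,\Lambda;\mu)=-\log\sup_{r\ge0}\int e^{T(\mu+r\xi)-\Lambda(\mu+r\xi)}\phi(\xi)\,d\xi ,
$$

where $\phi$ is the standard normal density.

Let $\langle t\rangle=\max(1,|t|)$ and

$$
\rho(t)=\begin{cases}t^2/2,&|t|\le1,\\ \tfrac12+\log|t|,&|t|>1,\end{cases}
\qquad
\rho_1(t)=\begin{cases}t^3/6,&|t|\le1,\\ \frac1{2t}-\frac1{3t^3},&|t|>1.\end{cases}
$$

The following lemma expands $q$ uniformly in $\mu$ (see Appendix A.1 for proof).

**Lemma 1 (Profile expansion).** *Let $\Lambda$ be smooth, with $|\Lambda'''|\le\Lambda''$ and $|\Lambda''''|\le\Lambda''$, and let $T=\Lambda'(v)$. Put*

$$
J=\Lambda''(v),\qquad \kappa=\Lambda'''(v)/J^{3/2},\qquad t=\sqrt J(\mu-v).
$$

*If $J$ exceeds an absolute constant, then for all $\mu\in\mathbb R$,*

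$$
q(T,\Lambda;\mu)=q_0+\rho(t)+\kappa\rho_1(t)+O\bigl(J^{-1}\langle t\rangle^{-1}\bigr).
$$

*Here $q_0=\Lambda(v)-Tv+O(J^{-1})$ does not depend on $\mu$, and the implied constants are absolute.*

Intuitively, each group contributes a logarithmic well, flattened within one standard error of its own estimate $v$. Larger groups have sharper wells, which makes $Q$ rougher. For skewed responses the width of a well also depends on its position, which causes a bias.

### 2.2 Estimation and prediction

We study any estimator satisfying $Q(\hat f,\hat\beta)\le\inf Q+O_P(1)$.

Predictions for a new group use $\hat f(x)+w\hat\beta$. Let $\|\cdot\|$ denote the $L^2$ norm under the law of $x$, and put $\hat u=\hat\beta-\beta^*$. Under (A1) below, the mean squared error of this predictor on the link scale is

$$
\mathcal R=\|\hat f-f^*\|^2+\hat u^\top\mathbb E[ww^\top]\hat u .
$$

## 3 Analysis of estimation error

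We make three assumptions.

- **(A1)** The pairs $(w_j,\tau_j)$ are i.i.d. and bounded, $\tau_j$ is bounded away from zero, and $\mathbb E[ww^\top]$ is positive definite. The $x_{ij}$ are i.i.d. and independent of all group-level variables.
- **(A2)** The parameter $\beta$ ranges over a compact set with $\beta^*$ in its interior. The function $f$ ranges over a uniformly bounded class $\mathcal F$ of centered functions containing $f^*$. For every fixed $L$, the logarithm of its sup-norm covering number at radius $m^{-L}$ is $m^{o(1)}$.
- **(A3)** As $m\to\infty$, $n=m^{\alpha+o(1)}$ for some $\alpha\in(0,\infty)$.

Assumption (A2) covers clipped and centered ReLU networks with bounded inputs and $m^{o(1)}$ bounded weights. The weights need not be identifiable.

Let $a_k=a_k(w)=\mathbb E_xA^{(k)}(f^*(x)+w\beta^*)$ and $p_0=(2\pi\tau^2)^{-1/2}$. Define

$$
V=\mathbb E\Bigl[\frac{ww^\top}{\tau^2}\Bigr],\qquad
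B=\frac23V^{-1}\mathbb E\Bigl[p_0\frac{a_3}{a_2^{3/2}}\,w\Bigr],\qquad
\Omega=\frac83\mathbb E\bigl[p_0\sqrt{a_2}\,ww^\top\bigr].
$$

For Gaussian responses, $B=0$. Put $D(a)=\int(\rho(t+a)-\rho(t))^2dt$. For $\lambda\in(0,\infty]$, let $W_\lambda$ be the continuous centered Gaussian process on $\mathbb R^d$ with $W_\lambda(0)=0$ and

$$
\operatorname{Var}\bigl(W_\lambda(s)-W_\lambda(s')\bigr)=
\begin{cases}
\mathbb E\Bigl[p_0\,D\bigl(\sqrt{\lambda a_2}\,w(s-s')\bigr)\big/\sqrt{\lambda a_2}\Bigr],&\lambda<\infty,\\[1mm]
\pi^2\,\mathbb E\bigl[p_0\,|w(s-s')|\bigr],&\lambda=\infty .
\end{cases}
$$

### 3.1 Growing groups

The following theorem is our main result (see Appendices A.2–A.6 for proof).

**Theorem 2 (Limit laws under saturation).** *Assume (A1)–(A3).*

*(i) If $n/m^{2/3}\to0$, then $\sqrt n\,(\hat\beta-\beta^*)\to B$ in probability. If, in addition, the response is Gaussian or $\alpha>1/2$, then*

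$$
m^{1/2}n^{-1/4}\Bigl(\hat\beta-\beta^*-\frac B{\sqrt n}\Bigr)\Rightarrow\mathcal N(0,V^{-1}\Omega V^{-1}).
$$

*(ii) If $n/m^{2/3}\to\lambda\in(0,\infty]$, then*

$$
m^{1/3}\Bigl(\hat\beta-\beta^*-\frac B{\sqrt n}\Bigr)\Rightarrow\arg\min_s\Bigl\{\tfrac12s^\top Vs+W_\lambda(s)\Bigr\}.
$$

*In both cases, $\|\hat f-f^*\|=O_P\bigl(m^\epsilon((mn)^{-1/2}+n^{-1})\bigr)$ for every $\epsilon>0$.*

The network $f$ is thus estimated accurately, and the damage is concentrated in the group-level coefficients. For the ordinary random-intercept model the constants simplify.

**Corollary 3 (Random intercept).** *Let $w=1$ and let $\tau$ be constant. Then*

$$
B=\frac{2\tau}{3\sqrt{2\pi}}\,\frac{a_3}{a_2^{3/2}},\qquad V^{-1}\Omega V^{-1}=\frac{8\tau^3\sqrt{a_2}}{3\sqrt{2\pi}} .
$$

*If $n/m^{2/3}\to\infty$, then for all three families*

$$
m^{1/3}(\hat\beta-\beta^*)\Rightarrow\sqrt{2\pi}\,\tau\,\arg\min_s\{\mathbb W(s)+s^2\},
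$$

*where $\mathbb W$ is a standard two-sided Brownian motion.*

For Poisson responses $a_3=a_2$, so this bias is always positive.

**Remark 1 (Truncation).** The NGMM algorithm integrates over $|\xi|\le M$. The results of this subsection also hold for that objective whenever $M\ge\sqrt{2\log(mn)}$ (see Appendix A.8). They are not caused by truncation.

### 3.2 Fixed groups

When the groups do not grow, the bias persists (see Appendix A.7 for proof).

**Theorem 4 (Inconsistency).** *Assume (A1) and (A2), with $\mathcal F$ fixed and compact in the sup norm, and suppose $B\ne0$. For every sufficiently large fixed $n$, there is $c_n>0$ such that $\mathbb P(\mathcal R\ge c_n)\to1$ as $m\to\infty$.*

### 3.3 Refitting

Since $\hat f$ is accurate, there is a simple repair. With $\hat f$ held fixed, let $\hat c_j$ be the maximum likelihood intercept of group $j$ alone. Let $\tilde\beta$ be the least-squares coefficient of $\hat c_j$ on $w_j$ (see Appendix A.8 for proof).

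**Proposition 5 (Refit).** *Under (A1)–(A3), for every $\epsilon>0$,*

$$
\tilde\beta-\beta^*=\Bigl(\sum_jw_jw_j^\top\Bigr)^{-1}\sum_jw_jb_j+O_P\bigl(m^\epsilon((mn)^{-1/2}+n^{-1})\bigr).
$$

*In particular, if $\alpha>1/2$ and $\tau$ is constant, then $\sqrt m(\tilde\beta-\beta^*)\Rightarrow\mathcal N(0,V^{-1})$.*

This is the limit attained by an oracle that observes the group intercepts directly.

## 4 Discussion

Integrating out the random effects protects the fixed effects only if the groups share information about their scale. A saturated network removes this sharing. In practice, this argues for keeping $g_\psi$ small relative to the number of groups, or for refitting the group-level coefficients.

Our results concern near-maximizers of the unpenalized likelihood, with equal group sizes and observation-level covariates that have the same law in every group. They do not describe early stopping, weight decay or a fixed truncation level, and they make no claim about published experiments. For Bernoulli and Poisson responses with $\alpha\le1/2$, we identify the leading bias but not the fluctuations around it. Random slopes and partially saturated networks remain open.

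## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Let $\phi_r$ be the $\mathcal N(0,r^2)$ density, and set $\ell(s)=\exp\{Ts/\sqrt J-\Lambda(v+s/\sqrt J)+\Lambda(v)\}$. Then

$$
q=\Lambda(v)-Tv-\log\sup_r(\ell*\phi_r)(t).
$$

Note that $|\kappa|\le J^{-1/2}$. For $|s|\le J^{1/6}$, Taylor's theorem gives

$$
\ell(s)=e^{-s^2/2}\bigl(1-\kappa s^3/6+O((s^4+s^6)/J)\bigr).
$$

For larger $|s|$, concavity gives $\log\ell(s)\le-|s|J^{1/6}/3$. Hence $\int\ell=\sqrt{2\pi}(1+O(1/J))$, and

$$
\bar\ell:=\frac{\ell}{\int\ell}=\phi+\frac\kappa6(\phi'''+3\phi')+\mathcal E,\qquad
|\mathcal E(s)|\le\frac CJe^{-|s|},\qquad\int\mathcal E=0. \tag{1}
$$

Here we used $-s^3\phi=\phi'''+3\phi'$.

*The remainder.* We claim that $|\mathcal E*\phi_r(t)|\le CJ^{-1}\langle t\rangle^{-2}$ for all $r$. This is immediate for $|t|\le1$. For $|t|>1$, the region $|s|>|t|/2$ contributes $O(J^{-1}e^{-|t|/2})$. On the other region, write

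$$
\phi_r(t-s)=\phi_r(t)+O(|s|/t^2),
$$

which holds uniformly in $r$. The claim follows from $\int\mathcal E=0$ and $\phi_r(t)\le C/|t|$.

*The main term.* Put $\bar t=t/\langle t\rangle$ and $\sigma=\sqrt{1+r^2}/\langle t\rangle$. Then

$$
\langle t\rangle\,(\bar\ell*\phi_r)(t)=\phi_\sigma(\bar t)+\frac{\kappa}{\langle t\rangle}N(\sigma)+O\Bigl(\frac1{J\langle t\rangle}\Bigr),
\qquad N(\sigma)=\frac{\phi_\sigma'''(\bar t)}{6\langle t\rangle^{2}}+\frac{\phi_\sigma'(\bar t)}2 .
$$

The value $\sigma=1$ is admissible. Every admissible value has either $\sigma\ge1$ or $|\bar t|=1$. In both cases $N$ is uniformly bounded and Lipschitz in $\sigma$, and

$$
\log\frac{\phi_\sigma(\bar t)}{\phi(\bar t)}\le-\log\sigma+\frac{1-\sigma^{-2}}2 .
$$

Thus $\phi_\sigma(\bar t)\le\phi(\bar t)-c\min(1,(\sigma-1)^2)$. The supremum of the first two terms therefore exceeds their value at $\sigma=1$ by at most $C\kappa^2/\langle t\rangle^2$.

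Direct calculation gives $N(1)/\langle t\rangle=-\phi(\bar t)\rho_1(t)$ and $\log\langle t\rangle+\bar t^2/2=\rho(t)$. Taking logarithms completes the proof. ∎

### A.2 Notation and preliminary bounds

We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$, with probability tending to one, $|X|\le m^\epsilon Y$ simultaneously for all $i,j,f,\beta$. Inequalities containing $m^{\pm\epsilon}$ are meant in the same sense.

The *design* consists of all $x_{ij},w_j,\tau_j$, and $\mathbb E_\circ$ denotes expectation given the design. A subscript $*$ stands for $f^*$. Let $p_j$ be the density of $b_j$ and let $e_{ij}=y_{ij}-A'(\vartheta_{ij})$ be the true residuals. Put

$$
\Delta=f-f^*,\qquad\Delta_{ij}=\Delta(x_{ij}),\qquad\delta=\|\Delta\|+1/n,\qquad R=(\log m)^{2/3}.
$$

Then $e^{CR}\prec1$, while $e^{-cR^2}$ is smaller than every power of $1/m$. The function $J_{jf}=\Lambda_{jf}''$ satisfies $|(\log J_{jf})'|\le1$. It is of order $n$ on bounded sets, and equals $nm^{o(1)}$ on $[-2R,2R]$.

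Both $\rho$ and $\rho_1$ have Lipschitz derivatives. We use $|\rho'|\le\langle t\rangle^{-1}$, $|\rho''|\le\langle t\rangle^{-2}$, $|\rho_1|+\langle t\rangle|\rho_1'|\le C\langle t\rangle^{-1}$, and

$$
|\rho(t)-\rho(t')|\le\min\Bigl\{|t-t'|\bigl(\langle t\rangle^{-1}+\langle t'\rangle^{-1}\bigr),\ \bigl|\log|t/t'|\bigr|\Bigr\}. \tag{2}
$$

**Concentration.** Consider polynomially many independent random functions $X_l(f,\beta)$, bounded by $m^{o(1)}$ and Lipschitz with a polynomial constant. Bernstein's inequality on an $m^{-L}$-net, together with (A2), gives

$$
\sum_l(X_l-\mathbb EX_l)\prec1+\Bigl(\sum_l\mathbb EX_l^2\Bigr)^{1/2}. \tag{3}
$$

For nonnegative $X_l$, it gives

$$
\tfrac12\sum_l\mathbb EX_l-m^\epsilon\le\sum_lX_l\le2\sum_l\mathbb EX_l+m^\epsilon. \tag{4}
$$

The failure probabilities are smaller than every power of $1/m$, and both bounds can be applied conditionally.

With probability tending to one, all $|b_j|\le R/2$. Given the design and such $b_j$, (3) also applies to sums of the $e_{ij}$ with bounded weights, because $\log\mathbb Ee^{se_{ij}}\le s^2A''(\vartheta_{ij})$ for $|s|\le1$.

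**The design.** By (3) and (4),

$$
\frac1n\sum_i|\Delta_{ij}|\prec\delta,\qquad\sum_{i,j}\Delta_{ij}^2\prec mn\|\Delta\|^2+1,\qquad\frac{\Lambda_{j*}^{(k)}(0)}n-a_k(w_j)\prec n^{-1/2}\quad(k=2,3). \tag{5}
$$

For any $v$, we have $\sum_i(\Delta_{ij}+v)^2\ge\frac12\sum_{i\le n/2}(\Delta_{2i-1,j}-\Delta_{2i,j})^2$. The squared differences are independent with mean $2\|\Delta\|^2$. Therefore

$$
\sum_j\min_v\sum_i(\Delta_{ij}+v)^2\ge c\,mn\|\Delta\|^2-m^\epsilon. \tag{6}
$$

**Group estimates.** Let $v_{jf}=(\Lambda_{jf}')^{-1}(T_j)$ and $t_{jf}(\mu)=\sqrt{J_{jf}(v_{jf})}\,(\mu-v_{jf})$. Since $T_j-\Lambda'_{j*}(b_j)=\sum_ie_{ij}\prec\sqrt n$, Taylor's theorem gives

$$
v_{j*}-b_j=\frac{\sum_ie_{ij}}{J_{j*}(b_j)}+O_\prec(n^{-1})\prec n^{-1/2}. \tag{7}
$$

The map $\Theta=(\Lambda_{j*}')^{-1}\circ\Lambda_{jf}'$ sends $v_{jf}$ to $v_{j*}$. By monotonicity, $|\Theta(v)-v|\le\|\Delta\|_\infty$. Moreover, $\Theta'(v)=J_{jf}(v)/J_{j*}(\Theta(v))$ is bounded above and below.

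By (5), $\Lambda_{jf}^{(k)}-\Lambda_{j*}^{(k)}\prec n\delta$ on $[-2R,2R]$ for $k=1,2,3$. Hence, on that interval and for bounded $\mu$,

$$
|\Theta(v)-v|+|\Theta'(v)-1|\prec\delta,\qquad t_{jf}(\mu)-t_{j*}(\mu)\prec\sqrt n\,\delta. \tag{8}
$$

### A.3 The law of the group estimates

In Appendices A.3 and A.4 the response is Bernoulli or Poisson. To smooth the integer $T_j$, let $\tilde T_j=T_j+\nu_j$, where the $\nu_j$ are independent and uniform on $[-\frac12,\frac12]$. Define $\tilde v_{jf}$ and $\tilde t_{jf}$ from $\tilde T_j$.

Let $\mathcal A_j=\{\tilde T_j\in\Lambda_{j*}'([-R,R])\}$. By (7), all $\mathcal A_j$ hold with probability tending to one. Summands that depend on group $j$ are set to zero off $\mathcal A_j$.

**Lemma 6.** *Given the design, $\tilde v_{j*}$ has density $p_j(v)(1+O(m^{o(1)}/n))$ on $[-R,R]$.*

*Proof.* This is a saddlepoint calculation in the manner of Daniels (1954). Drop the indices, and let $T=\Lambda'(v)$ be an integer with $|v|\le2R$. Let $P_v$ be the law of $T_j$ given $b_j=v$. Exponential tilting gives

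$$
\mathbb P_\circ(T_j=T)=P_v(T)\,J^{-1/2}\int\ell(s)\,p(v+s/\sqrt J)\,ds .
$$

We have

$$
\frac{p(v+s/\sqrt J)}{p(v)}=1-\frac{vs}{\tau^2\sqrt J}+O\bigl(m^{o(1)}n^{-1}e^{|s|/2}\bigr).
$$

By (1), the integral is therefore $\sqrt{2\pi}\,p(v)(1+O(m^{o(1)}/n))$.

Next, $T$ is the mean of $P_v$, and $P_v(T)=(2\pi J)^{-1/2}(1+O(1/J))$. For Poisson responses this is Stirling's formula. For Bernoulli responses, the centered characteristic function satisfies $|\chi(\zeta)|\le e^{-J(1-\cos\zeta)}$. For $|\zeta|\le J^{-1/3}$ it also satisfies

$$
\chi(\zeta)=e^{-J\zeta^2/2}\bigl(1-\mathrm i\Lambda'''(v)\zeta^3/6+O(J\zeta^4+J^2\zeta^6)\bigr).
$$

Fourier inversion gives the claim, since the odd term integrates to zero.

Thus $\mathbb P_\circ(T_j=T)=(p(v)/J(v))(1+O(m^{o(1)}/n))$. Changing $T$ by at most $1/2$ changes $\log(p/J)$ by $O(m^{o(1)}/n)$. The change of variables $d\tilde T=J\,dv$ completes the proof. ∎

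By (8), on $\mathcal A_j$ the variable $\tilde v_{jf}$ has density $p_j+O_\prec(\delta)$. It follows that $\mathbb E_\circ\langle\tilde t_{jf}(\mu)\rangle^{-1}\prec n^{-1/2}$. Since $\tilde t_{jf}-t_{jf}\prec n^{-1/2}$, (4) gives

$$
\sum_j\langle t_{jf}(\mu_j)\rangle^{-1}\prec m/\sqrt n+1. \tag{9}
$$

### A.4 Expansion of the objective

We first control the network.

**Lemma 7.** *$\|\hat f-f^*\|\prec(mn)^{-1/2}+n^{-1}$.*

*Proof.* By Lemma 1 and (9),

$$
Q(f,\beta)=\Pi(f)+\sum_j\rho(t_{jf}(\mu_j))+O_\prec(1+m/n),
$$

where $\Pi(f)=\sum_j\min_v\{\Lambda_{jf}(v)-T_jv-\sum_iy_{ij}f(x_{ij})\}$. By (2), (8) and (9), replacing $f$ by $f^*$ changes the sum of the $\rho$ terms by $O_\prec((m+\sqrt n)\delta)$.

Let $\hat e_{ij}=y_{ij}-A'(f^*(x_{ij})+w_j\beta^*+v_{j*})$, so that $\sum_i\hat e_{ij}=0$. Taylor's theorem, with $A''\ge m^{-\epsilon}$ on the relevant range, gives

$$
\Pi(f)-\Pi(f^*)\ge m^{-\epsilon}\sum_{i,j}(\Delta_{ij}+v_{jf}-v_{j*})^2-\sum_{i,j}\hat e_{ij}\Delta_{ij}.
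$$

By (5) and (7),

$$
\sum_i\hat e_{ij}\Delta_{ij}=\sum_ie_{ij}(\Delta_{ij}-\Delta_j^\circ)+O_\prec(\delta),
$$

where $\Delta_j^\circ$ is the mean of the $\Delta_{ij}$ with weights $A''(\vartheta_{ij})$. By (3) and (5), the sum over $j$ is $O_\prec(1+(\sqrt{mn}+m)\delta)$.

Now use (6) and $Q(\hat f,\hat\beta)\le Q(f^*,\hat\beta)+O_P(1)$. At $f=\hat f$ we obtain

$$
mn\|\Delta\|^2\prec1+m/n+(\sqrt{mn}+m)\|\Delta\|,
$$

which proves the lemma. ∎

To describe the dependence on $\beta$, define

$$
U_j(\mu)=\int\log|\mu-v|\,p_j(v)\,dv,\qquad\Psi(u)=\sum_j\{U_j(w_ju)-U_j(0)\},
$$

$$
X_j(u)=\rho\bigl(\sqrt{na_2(w_j)}\,(w_ju-\tilde v_{j*})\bigr)-\rho\bigl(\sqrt{na_2(w_j)}\,\tilde v_{j*}\bigr),\qquad G(u)=\sum_j\{X_j(u)-\mathbb E_\circ X_j(u)\}.
$$

The *reduced criterion* is

$$
S(u)=\Psi(u)-mn^{-1/2}u^\top VB+G(u).
$$

**Lemma 8.** *Uniformly in $f$ and $u$,*

$$
Q(f,\beta^*+u)-Q(f,\beta^*)=S(u)+O_\prec\bigl(1+m\sqrt n\,\delta^2+mn^{-1/2}|u|^2\bigr).
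$$

*Proof.* The stated error is at least $mn^{-3/2}$, and also at least $m\delta|u|$. Let

$$
h_{jf}(v,\mu)=\rho(t)+\kappa(v)\rho_1(t),
$$

with $t$ and $\kappa$ computed from $\Lambda_{jf}$ as in Lemma 1. By that lemma and (9), the left side equals

$$
\sum_j\{h_{jf}(v_{jf},\mu_j)-h_{jf}(v_{jf},0)\}+O_\prec(1+mn^{-3/2}).
$$

*Step 1: smoothing.* Regard $t$ and $\kappa$ as functions of $T$. Since $\partial_Tv=1/J$ and $t\prec\sqrt n$, we have $\partial_Tt\prec n^{-1/2}$, $\partial_T^2t\prec n^{-3/2}$ and $\partial_T\kappa\prec n^{-3/2}$. Consequently,

$$
h_{jf}(\tilde v_{jf},\mu)-h_{jf}(v_{jf},\mu)=\nu_j\,\partial_T\rho(t)+O_\prec(n^{-1}\langle t\rangle^{-1}),\qquad\partial_T\rho(t)\prec n^{-1/2}\langle t\rangle^{-1}.
$$

Apply (3) to the $\nu_j$ given the data, and then (9). Replacing $v_{jf}$ by $\tilde v_{jf}$ in the sum costs $O_\prec(1+mn^{-3/2})$.

*Step 2: the conditional mean.* Drop the indices. The integral of $|\partial_\mu h(v,\mu)|$ over $|v|\le2R$ is $O_\prec(1)$. For $|v|\ge R/2$, this derivative is bounded and $p$ has negligible mass. By the density estimate following Lemma 6,

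$$
\mathbb E_\circ\{h(\tilde v,\mu)-h(\tilde v,0)\}=F(\mu)-F(0)+O_\prec(\delta|\mu|),\qquad F(\mu)=\int h(v,\mu)p(v)\,dv .
$$

Write $\rho(t)=\frac12+\log|t|+K(t)$. The function $K$ is even and vanishes for $|t|>1$. For $|t|<1$ it satisfies $tK'(t)=t^2-1$, so $\int tK'(t)\,dt=-4/3$.

The logarithm contributes $U(\mu)$ plus a constant to $F$. In the remaining two terms, substitute $v=\mu+s$ before differentiating. Then $\partial_\mu t=tJ'/(2J)$. The derivative of the $K$ term is

$$
\int\Bigl\{tK'(t)\frac{J'}{2J}\,p+K(t)\,p'\Bigr\}\,ds,
$$

with $J,J',p,p'$ evaluated at $\mu+s$. Apart from a negligible tail where $|s|\ge c\log n$, the integrand is supported on $|s|\le Cn^{-1/2}$. On this set $|p'|\le C(|\mu|+n^{-1/2})$, and replacing $J/n$, $J'/J$ and $p$ by their values at zero changes them by the same order. The integral is therefore

$$
-\tfrac23\,p(0)\kappa(0)+O\bigl(n^{-1/2}|\mu|+n^{-1}\bigr).
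$$

For the $\rho_1$ term, use $|\kappa|+|\kappa'|\le CJ^{-1/2}$ and $|\rho_1|+|t\rho_1'|\le C\langle t\rangle^{-1}$. Its derivative is $O_\prec(n^{-1})$.

By (5), $\kappa(0)=n^{-1/2}a_3/a_2^{3/2}+O_\prec(\delta)$. By the central limit theorem,

$$
\sum_j\tfrac23\,p_j(0)\frac{a_3(w_j)}{a_2(w_j)^{3/2}}\,w_j=mVB+O_P(\sqrt m).
$$

Integrate in $\mu$ and sum over $j$. Since $\sqrt{m/n}\,|u|\le1+m|u|^2/n$, the conditional mean is $\Psi(u)-mn^{-1/2}u^\top VB$, within the stated error.

*Step 3: the fluctuation.* Put

$$
Y_{jf}(\mu)=h_{jf}(\tilde v_{jf},\mu)-\rho\bigl(\sqrt{na_2}(\mu-\tilde v_{j*})\bigr)-\frac12\log\frac{J_{j*}(\tilde v_{j*})}{na_2}.
$$

The last term does not depend on $\mu$. Thus the centered sum differs from $G(u)$ by the centered sum of $Y_{jf}(\mu_j)-Y_{jf}(0)$.

By (2) and (8), replacing $h_{jf}(\tilde v_{jf},\mu)$ by $\rho(\tilde t_{j*})$ changes $Y_{jf}$ by

$$
O_\prec\bigl(\sqrt n\,\delta(\langle\tilde t_{jf}\rangle^{-1}+\langle\tilde t_{j*}\rangle^{-1})\bigr).
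$$

After this replacement, the logarithms cancel unless $|\mu-\tilde v_{j*}|\le m^{o(1)}n^{-1/2}$. On that event, (2) and (5) bound what remains by $O_\prec(|\mu|+n^{-1/2})$. Hence

$$
\mathbb E_\circ Y_{jf}(\mu)^2\prec n^{-1/2}(n\delta^2+\mu^2).
$$

Applying (3) completes the proof. ∎

### A.5 Reduction for all three families

For Gaussian responses, define $G$ and $S$ using $\tilde v_{j*}=v_{j*}\sim\mathcal N(0,\tau_j^2+1/n)$, with no restriction to $\mathcal A_j$. Let $\iota=0$ for Gaussian responses, and $\iota=1$ otherwise.

The identity $\log|x/y|=\int_0^\infty(\cos\zeta y-\cos\zeta x)\,d\zeta/\zeta$ gives

$$
U_j(\mu)-U_j(0)=\int_0^\infty(1-\cos\zeta\mu)\,e^{-\tau_j^2\zeta^2/2}\,\frac{d\zeta}\zeta .
$$

On bounded sets this is at least $c\mu^2$, and equals $\mu^2/(2\tau_j^2)+O(\mu^4)$. So, with probability tending to one,

$$
\Psi(u)\ge cm|u|^2,\qquad\Psi(u)=\tfrac m2u^\top Vu+O_P(\sqrt m|u|^2+m|u|^4). \tag{10}
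$$

**Lemma 9.** *Uniformly in $u$,*

$$
S(\hat u)\le S(u)+O_\prec\bigl(1+\iota mn^{-3/2}+mn^{-1/2}(|u|^2+|\hat u|^2)\bigr).
$$

*Proof.* For $\iota=1$, apply Lemma 8 at $f=\hat f$ and use Lemma 7.

For $\iota=0$, let $\bar\Delta_j$ be the group mean of the $\Delta_{ij}$. The Gaussian integral is explicit, and $\min_{\sigma\ge1}\{\log\sigma+t^2/(2\sigma^2)\}=\rho(t)$. Up to a constant,

$$
Q(f,\beta)=\sum_{i,j}\Bigl\{\tfrac12(\Delta_{ij}-\bar\Delta_j)^2-e_{ij}(\Delta_{ij}-\bar\Delta_j)\Bigr\}+\sum_j\rho\bigl(\sqrt n(\mu_j+\bar\Delta_j-v_{j*})\bigr).
$$

The function $F_j(\mu)=\mathbb E_\circ\rho(\sqrt n(\mu-v_{j*}))$ is even. Since $K(\sqrt n\,\cdot)$ has $L^1$ norm $O(n^{-1/2})$, we have $F_j''=U_j''+O(n^{-1/2})$. Hence

$$
Q(f^*,\beta^*+u)-Q(f^*,\beta^*)=S(u)+O(mn^{-1/2}|u|^2). \tag{11}
$$

The change in the $j$th $\rho$ term caused by $\bar\Delta_j$ has conditional mean $O(|\mu_j\bar\Delta_j|+\bar\Delta_j^2)$. Its conditional second moment is $O(\sqrt n\,\bar\Delta_j^2)$, because $\rho'\in L^2$. By (3) and (5), the total change is

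$$
O_\prec\Bigl(1+\sqrt n\sum_j\bar\Delta_j^2+mn^{-1/2}|u|^2\Bigr)=O_\prec\bigl(1+m\sqrt n\|\Delta\|^2+mn^{-1/2}|u|^2\bigr).
$$

The term linear in the $e_{ij}$ is $O_\prec(1+\sqrt{mn}\|\Delta\|)$. With (6), this gives

$$
Q(f,\beta)-Q(f^*,\beta)\ge c\,mn\|\Delta\|^2-m^\epsilon(1+mn^{-1/2}|u|^2). \tag{12}
$$

Combine (12) at $(\hat f,\hat\beta)$ with $Q(\hat f,\hat\beta)\le Q(f^*,\beta)+O_P(1)$ and (11). ∎

### A.6 Proof of Theorem 2 and Corollary 3

Let $\omega=\min(n^{1/4}m^{-1/2},m^{-1/3})$. Then $m\omega^2=\min(\sqrt n,m^{1/3})$ grows polynomially.

*Step 1: the size of $G$.* We have $\int\rho'^2=8/3$. The Fourier transform of $\log|t|$ is $-\pi/|\zeta|$ away from zero, so Plancherel's identity gives $\int\log^2|1+1/t|\,dt=\pi^2$. By (2) and dominated convergence,

$$
D(a)\le\min\bigl(\tfrac83a^2,\pi^2|a|\bigr),\qquad D(a)\sim\tfrac83a^2\ \ (a\to0),\qquad D(a)\sim\pi^2|a|\ \ (|a|\to\infty). \tag{13}
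$$

The density of $\tilde v_{j*}$ is bounded by Lemma 6, so

$$
\mathbb E\bigl(X_j(u)-X_j(u')\bigr)^2\le C\min\bigl(\sqrt n|u-u'|^2,\ |u-u'|\bigr).
$$

The summands of $G$ are i.i.d. and centered. They are bounded by $C\log m$ and are $C\sqrt n$-Lipschitz.

Chain a ball of radius $\varrho$ along nets of mesh $2^{-l}\varrho$, for $l\le C\log m$. Level $l$ has at most $2^{C(l+1)}$ links. By Bernstein's maximal inequality, it contributes at most

$$
C\sqrt{(l+1)m}\,\min\bigl(n^{1/4}2^{-l}\varrho,\sqrt{2^{-l}\varrho}\bigr)+C(l+1)\log m .
$$

The Lipschitz bound controls the remainder. For any deterministic center $u_0$, we obtain

$$
\mathbb E\sup_{|u-u_0|\le\varrho}|G(u)-G(u_0)|\le C\sqrt m\min(n^{1/4}\varrho,\sqrt\varrho)+C\log^3m. \tag{14}
$$

For $\varrho=L\omega$ with $L\ge1$, this is at most $CLm\omega^2$. Markov's inequality on dyadic shells then gives, for each fixed $c'>0$,

$$
\sup_u\bigl\{|G(u)-G(u_0)|-c'm|u-u_0|^2\bigr\}=O_P(m\omega^2). \tag{15}
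$$

*Step 2: localization.* Apply Lemma 9 with $u=0$, together with (10) and (15). This gives $\hat u=O_P(\bar\omega)$, where $\bar\omega=\omega+\iota n^{-1/2}$.

Now take $u_0=B/\sqrt n$ and set

$$
H(u)=\tfrac m2(u-u_0)^\top V(u-u_0)+G(u)-G(u_0).
$$

Each of $mn^{-1/2}\bar\omega^2$, $\sqrt m\,\bar\omega^2$ and $m\bar\omega^4$ is $O(1+\iota mn^{-3/2})$. By Lemma 9 and (10), for every fixed $L$,

$$
H(\hat u)\le\inf_{|u|\le L\bar\omega}H(u)+O_\prec(1+\iota mn^{-3/2}). \tag{16}
$$

Comparing with $H(u_0)=0$ and using (15), we get

$$
\hat u=B/\sqrt n+O_P(\omega)+O_\prec(\iota n^{-3/4}).
$$

If $n/m^{2/3}\to0$, then $\sqrt n\,\omega\to0$. This proves the first claim of (i).

The bound on $\hat f$ is Lemma 7 when $\iota=1$. When $\iota=0$, (12) and $\hat u=O_P(\omega)$ give $\|\hat f-f^*\|\prec(mn)^{-1/2}$.

*Step 3: the limit process.* In all remaining claims, $\iota=0$ or $\alpha>1/2$. The error in (16) is then $o_P(m\omega^2)$, and $\hat u-u_0=O_P(\omega)$. By (15), the infimum of $H$ is also attained within $O_P(\omega)$ of $u_0$. So $\hat u$ minimizes $H$ globally, up to $o_P(m\omega^2)$.

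Changing $\omega$ by a bounded factor, take $\omega=n^{1/4}m^{-1/2}$ in case (i) and $\omega=m^{-1/3}$ in case (ii). Then

$$
\frac{H(u_0+\omega s)}{m\omega^2}=\tfrac12s^\top Vs+Z_m(s),\qquad Z_m(s)=\frac{G(u_0+\omega s)-G(u_0)}{m\omega^2}.
$$

Fix $s,s'$, and consider the increment of $X_j$ between $u_0+\omega s$ and $u_0+\omega s'$. Its conditional mean is $O(\omega\log m)$. For fixed $\varrho>0$, the region $|\tilde v_{j*}|>\varrho$ contributes $O(\omega^2)$ to its second moment. On the complement, the density of $\tilde v_{j*}$ is $p_j(0)+O(\varrho)+o(1)$. Letting $m\to\infty$ and then $\varrho\to0$ gives

$$
\operatorname{Var}\bigl(Z_m(s)-Z_m(s')\bigr)=\frac1{m\omega^4}\,\mathbb E\Bigl[p_0\,\frac{D\bigl(\sqrt{na_2}\,\omega\,w(s-s')\bigr)}{\sqrt{na_2}}\Bigr]+o(1).
$$

By (13), this converges to $(s-s')^\top\Omega(s-s')$ in case (i). In case (ii) it converges to the variance defining $W_\lambda$.

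The summands of $Z_m$ are uniformly $O(\log m/(m\omega^2))=o(1)$. Lindeberg's theorem therefore gives convergence of the finite-dimensional distributions. The chaining of Step 1, started at mesh $\varrho\omega$, bounds the expected $\varrho$-modulus of continuity of $Z_m$ on a compact set by $C\sqrt{\varrho\log(1/\varrho)}+o(1)$.

Thus $Z_m$ converges weakly, uniformly on compact sets. The limit is $s\mapsto s^\top Z$ with $Z\sim\mathcal N(0,\Omega)$ in case (i), and $W_\lambda$ in case (ii).

*Step 4: the minimizer.* By (14), the expected supremum of the limit process over $|s|\le L$ is $O(L)$. By Borel–Cantelli on dyadic shells, the process is almost surely $o(|s|^2)$. The limiting criterion therefore attains its minimum.

The minimizer is unique, because a continuous Gaussian process on $\mathbb R^d$ whose increments all have positive variance almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

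Finally, we use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It states that if processes converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer, then any tight sequence of $o_P(1)$-minimizers converges in law to that minimizer. Applying it to $(\hat u-u_0)/\omega$ proves (i) and (ii).

For Corollary 3, we have $V=\tau^{-2}$ and $W_\infty=\pi\sqrt{p_0}\,\mathbb W$. By Brownian scaling, the minimizer is distributed as $\arg\min\{\mathbb W(s)+s^2\}$ multiplied by $(4\pi^2p_0\tau^4)^{1/3}=\sqrt{2\pi}\,\tau$. The other two formulas follow by substitution. ∎

### A.7 Proof of Theorem 4

Since $B\neq0$, the response is Bernoulli or Poisson. Let $\Gamma_n(f,\beta)$ be the expected negative profile log-likelihood of one group.

Taking $r=0$ shows that this negative log-likelihood lies between $0$ and $\sum_i(C+Cy_{ij}+\log y_{ij}!)$. This envelope has second moment $O(n^2)$. The negative log-likelihood is also continuous in $(f,\beta)$, because for fixed responses the conditional probability is Lipschitz in the natural parameters.

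Consider the auxiliary sequence $m=n^{10}$, with $n\to\infty$, and put $u_0=B/\sqrt n$. Lemma 8 at $f=f^*$, together with (10) and (14), gives

$$
\frac{Q(f^*,\beta^*+u_0)-Q(f^*,\beta^*)}m=-\frac{B^\top VB}{2n}+o_P(1/n).
$$

The left side is an i.i.d. average, and differs from its expectation by $O_P(n/\sqrt m)=o_P(1/n)$. Hence $\Gamma_n(f^*,\beta^*+u_0)<\Gamma_n(f^*,\beta^*)$ for all large $n$.

Fix such an $n$ and let $m\to\infty$. Compactness, continuity and the envelope give a uniform law of large numbers. Therefore

$$
\Gamma_n(\hat f,\hat\beta)\to\min\Gamma_n<\Gamma_n(f^*,\beta^*)
$$

in probability. By compactness again, $\Gamma_n(f,\beta)\to\Gamma_n(f^*,\beta^*)$ whenever $\|f-f^*\|+|\beta-\beta^*|\to0$. So $\mathcal R$ stays bounded away from zero with probability tending to one. ∎

### A.8 Proof of Proposition 5 and Remark 1

We have $\hat c_j=w_j\beta^*+v_{j\hat f}$. By (7), (8) and the bound on $\hat f$ established above,

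$$
\hat c_j=w_j\beta^*+b_j+\frac{\sum_ie_{ij}}{J_{j*}(b_j)}+O_\prec\bigl((mn)^{-1/2}+n^{-1}\bigr).
$$

By (3), the third term contributes $O_\prec((mn)^{-1/2})$ to the least-squares coefficient. This proves the expansion, and the central limit theorem gives the limit.

For Remark 1, note that $\ell\le1$. Truncation therefore changes $(\ell*\phi_r)(t)$ by at most $2e^{-M^2/2}\le2/(mn)$, uniformly in $r$. By Lemma 1, the supremum over $r$ is at least $c/\langle t\rangle$, and $\langle t\rangle\prec\sqrt n$. So truncation changes $Q$ uniformly by $O_\prec(n^{-1/2})$. A maximizer of the truncated objective is thus one of the estimators defined in §2.2. ∎
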